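# The Exact Sample Complexity of the Noisy Sparse Walsh-Hadamard Transform, in Sublinear Time and without a Random Support

Claude

*Autonomous unpublished manuscript*

***Abstract*—We determine, including the leading constant, the number of non-adaptive noisy samples needed to compute a $K$-sparse $N$-point Walsh-Hadamard Transform (WHT). For $K=N^{\alpha}$ and any fixed signal-to-noise ratio $s$, the threshold for exact support recovery is**

$$M^*=\max\left\{\frac{2K\ln(N/K)}{\ln(1+s)},\ \frac{2K(\sqrt{\ln N}+\sqrt{\ln K})^2}{s}\right\}.$$

**A sublinear-time algorithm succeeds with $(1+\epsilon)M^*$ samples, and every non-adaptive algorithm fails with $(1-\epsilon)M^*$. For any $\delta>0$, the time drops to $O(K^{1+\delta})$ once $s$ exceeds a constant. The support need not be random: the guarantee covers every signal of bounded dynamic range whose time-domain kurtosis is $o(K)$. The kurtosis never exceeds $K$, and the condition cannot be dropped.**

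## I. Introduction

A signal of length $N$ with $K$ non-zero Walsh-Hadamard coefficients can be transformed without being read in full. Li, Bradley, Pawar and Ramchandran [1] showed that this remains true in Gaussian noise. For a uniformly random support and coefficients $\pm\rho$, their algorithm uses $O(K\log N)$ samples and $O(N\log^2N)$ operations. Their later SPRIGHT algorithm [3] reduces the time to $O(K\log^2N)$.

These results leave two questions. How many samples are really needed at a given signal-to-noise ratio (SNR)? And can the random support be dispensed with, as the conclusion of [1] asks? We answer both together. We find the sharp threshold at every fixed SNR and sparsity exponent, and we reach it in sublinear time on a deterministic class of signals.

The algorithms of [1]–[3] look for bins that hold a single coefficient. Our algorithm puts a large constant number of coefficients in each bin and decodes them jointly, a few bits at a time. The difficulty is that Walsh characters form a linear code, so the coefficients in a bin can satisfy arbitrary linear relations. Our main tool is an information inequality that holds whatever these relations are.

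Section II sets up the problem, and Section III reviews earlier work and states the results. Section IV describes the algorithm, Section V evaluates the threshold, and Section VI concludes. The proofs are in the appendices.

*Notations:* Let $N=2^n$ and $\chi_k(m)=(-1)^{\langle k,m\rangle}$. For a linear map $\pi$ and a function $a$, put $(\pi a)(z)=\sum_{k:\pi k=z}a_k$. An event holds *w.h.p.* if its probability tends to one as $N\to\infty$. The letter $\gamma$ denotes a positive constant that may change from line to line. Information is measured in nats.

## II. Signal Model and Problem Formulation

The WHT $\bar X$ of the signal $\bar x\in\mathbb R^N$ has support $\mathcal K\subset\mathbb F_2^n$ of size $K=N^{\alpha+o(1)}$, where $\alpha\in(0,1)$ is fixed. An algorithm may read entries of

$$y_m=x_m+w_m,\qquad x_m=\frac1{\sqrt N}\sum_{k\in\mathcal K}X_k\chi_k(m),\qquad \bar w\sim\mathcal N(0,\sigma^2I).$$

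Reading a position twice gives the same value. The algorithm is *non-adaptive* if it chooses all positions before it sees any data, as in [1]–[3]. Its task is to find $\mathcal K$ exactly and to estimate the coefficients.

## III. Related Work and Our Results

### A. Related Work

Sublinear algorithms for the WHT begin with Goldreich and Levin [4]. The peeling algorithms closest to our problem are [2], without noise, and [1], [3], with noise. For arbitrary signals, Cheraghchi and Indyk [5] give a deterministic $\ell_1/\ell_1$ algorithm. Amrollahi et al. [6] obtain an $\ell_2/\ell_2$ guarantee from $O(K\log N(\log\log N)^2)$ samples. Cheraghchi and Lyu [7] use $O(K\log K\log N)$ samples on a wider family of groups. None of these works determines the leading constant.

Each term of $M^*$ is known from another model. The first is the capacity bound for Gaussian measurement matrices. Exhaustive search attains it for fixed $K$ [8], and for approximate recovery of binary vectors at large SNR [9]. The second is the exact-recovery boundary of the Gaussian sequence model [10], [11]. Our contribution is that raw time-domain samples meet both bounds at once, with a sublinear-time decoder.

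We borrow several ideas. Hashing by subsampling and shifting is as in [1]–[3]. The view of support recovery as multiple access is from [8]. Slots in which several users share a linear code appear in [12], and [13] splits an index into blocks that are joined afterwards. Wrong hypotheses are counted by rank in [14], and samples are reused on a residual in [15]. We also use the sunflower lemma [16] and the truncated second moment method [17].

### B. Our Results

We assume the following, with $K,\rho,R,\sigma$ known.

- **A1.** $\rho\le|X_k|\le R\rho$ for all $k\in\mathcal K$, where $R\ge1$ is fixed.
- **A2.** The SNR $s=K\rho^2/(N\sigma^2)$ is fixed.
- **A3.** The kurtosis $N\sum_mx_m^4/(\sum_mx_m^2)^2$ is $o(K)$.

Assumption A2 is the normalization of [3]. The definition printed in [1] omits the factor $K$. It describes weaker noise, and that case reduces to ours by adding noise.

From now on we divide the samples by $\rho/\sqrt N$ and put $a_k=X_k/\rho$. Then $x_m=\sum_ka_k\chi_k(m)$, the noise has variance $K/s$, and A3 reads

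$$\frac1N\sum_mx_m^4=\sum_{k_1+k_2+k_3+k_4=0}a_{k_1}a_{k_2}a_{k_3}a_{k_4}=o(K^3).\tag{1}$$

By Cauchy–Schwarz the kurtosis is always at most $K$, so A3 excludes only the extreme order. It holds w.h.p. in both of the following cases.

- *Any support with independent random signs.* The sum in (1) has mean $O(K^2)$.
- *A random support with any values obeying A1*, which includes the model of [1]. The expected number of non-zero terms in (1) is $O(K^2+K^4/N)$.

Write

$$M_1=\frac{2K\ln(N/K)}{\ln(1+s)},\qquad M_2=\frac{2K(\sqrt{\ln N}+\sqrt{\ln K})^2}{s},\qquad M^*=\max\{M_1,M_2\}.$$

**Theorem 1.** *For every $\epsilon\in(0,1)$ there is a randomized non-adaptive algorithm with the following properties, for large $N$ and every signal satisfying A1–A3.*

1) **Sample complexity:** *It reads at most $(1+\epsilon)M^*$ samples.*
2) **Computational complexity:** *It uses $O(N^{1-c_*})$ operations, where $c_*>0$ depends only on $\alpha$ and $R$.*
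3) **Probability of success:** *W.h.p. it returns exactly $\mathcal K$, and every coefficient with error below $\rho/2$. Coefficients $\pm\rho$ are therefore recovered exactly.*

*Moreover, for every $\delta>0$ there are constants $A_0,s_0$, depending only on $\alpha$ and $\delta$, and a variant that achieves 3) in $O(K^{1+\delta})$ operations. It reads at most $(1+\epsilon)M_1+A_0K\ln N/s$ samples for every $s$, and at most $(1+\epsilon)M_1$ samples when $s\ge s_0$.*

*Proof.* See Appendix A. □

**Theorem 2.** *(a) Let $\mathcal K$ be uniformly random, with independent uniform coefficients $\pm\rho$. Any non-adaptive algorithm that reads at most $(1-\epsilon)M^*$ samples finds $\mathcal K$ with probability $o(1)$.*

*(b) Let $K$ be a power of two. Any non-adaptive algorithm that finds $\mathcal K$ w.h.p. for every signal with coefficients $\pm\rho$ needs $(1-o(1))K\log_2(N/K)$ samples, even without noise.*

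*Proof.* See Appendix G. □

Part (a) shows that $M^*$ is the exact threshold. For large $s$ the bound in (b) exceeds $M^*$ by a constant factor, so Theorem 1 is false without A3.

## IV. Sparse Walsh-Hadamard Transform via Joint Bin Decoding

The algorithm has a small constant $\eta\le1/100$ and large constants $\lambda_0$ and $\ell$, chosen in this order. Let $B=2^b$ be the largest power of two for which $\lambda=K/B\ge\lambda_0$. Put

$$\nu^2=\frac\lambda s,\quad L=\lfloor(1+\eta)\lambda\rfloor,\quad\kappa=\frac{\ln(1+s)}{2\lambda},\quad\zeta=\frac{\eta\kappa}2,\quad P=\left\lceil\frac{\ell\ln2}{(1-4\eta)\kappa}\right\rceil.$$

### A. Randomized Hashing

The samples form a constant number of *groups*. Group $g$ has a linear *projection* $\pi_g:\mathbb F_2^n\to\mathbb F_2^{d_g}$ and a constant *rate* $\mu_g>0$, both specified in Section IV-C. It consists of

$$C_g=\left\lceil\frac{\mu_gn}{(1-4\eta)\ell}\right\rceil$$

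independent *stages*, each generated by Algorithm 1.

> **Algorithm 1: One stage for a projection $\pi$ with $d$ rows**
>
> 1. Draw uniform $H\in\mathbb F_2^{b\times d}$, $G\in\mathbb F_2^{\ell\times d}$, $o\in\mathbb F_2^d$ and $o'\in\mathbb F_2^\ell$. Draw distinct uniform shifts $\tau_1,\dots,\tau_P\in\mathbb F_2^\ell$.
> 2. For $i\in\mathbb F_2^b$ and $p\le P$, read position $m(i,p)=\pi^T(H^Ti+G^T\tau_p+o)$.
> 3. Compute $U_p[j]=\chi_{o'}(\tau_p)\frac1B\sum_i\chi_j(i)\,y_{m(i,p)}$ by $B$-point fast WHTs.

A point $z\in\mathbb F_2^d$ has *bin* $Hz$ and *label* $u(z)=Gz+o'$.

**Proposition 1.** *We have $U_p[j]=f_j(\tau_p)+\xi_p[j]$, where $\xi_p[j]$ is the contribution of the noise and*

$$f_j=\sum_{z:Hz=j}(\pi a)(z)\,\chi_z(o)\,\chi_{u(z)}.\tag{2}$$

*If all reads carry independent noise, the $\xi_p[j]$ are i.i.d. $\mathcal N(0,\nu^2)$.*

*Proof.* Use $\chi_k(m(i,p))=\chi_{H\pi k}(i)\chi_{G\pi k}(\tau_p)\chi_{\pi k}(o)$ and the orthogonality of characters. □

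Stage $c$ also gives a linear estimate of $(\pi a)(z)$:

$$Z_c(z)=\frac{\chi_z(o)}P\sum_p\chi_{u(z)}(\tau_p)U_p[Hz]=\sum_{z'}(\pi a)(z')\Gamma_c(z+z')+\Xi_c(z).\tag{3}$$

Here $\Xi_c(z)$ is noise and $\Gamma_c(v)=\mathbf 1[Hv=0]\,\chi_v(o)\frac1P\sum_p\chi_{Gv}(\tau_p)$. Note that $\Gamma_c(0)=1$ and $|\Gamma_c|\le1$.

*1) A Simple Example:* Suppose a bin holds the labels $u_1,u_2,u_3$. The signature of the wrong label $u_1+u_2+u_3$ is the product of the three true signatures. A wrong hypothesis can thus share a subspace $W$ with the truth without sharing any label. To reject it, the observations must carry information beyond the restriction $\tau|_W$ of the linear form $\langle\cdot,\tau\rangle$.

*2) General Case:* The next lemma supplies almost $\kappa$ nats for each missing dimension, whatever the relations among the labels. Norms of functions are taken under the uniform probability measure.

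**Lemma 1.** *Fix $s,R,\eta,A$, and let $\lambda$ be large enough in terms of these. Let $f=\sum_{u\in\mathcal U}a_u\chi_u$ on $\mathbb F_2^\ell$ satisfy $|\mathcal U|\le L$, $1\le|a_u|\le R$ and $\|f\|_4\le A\sqrt\lambda$. Let $\tau$ be uniform, and let $\xi\sim\mathcal N(0,\nu^2)$ be independent of it. Then every subspace $W$ of codimension $t$ in $\operatorname{span}\mathcal U$ satisfies*

$$I_W:=I\big(\tau;\,f(\tau)+\xi\ \big|\ \tau|_W\big)\ge(1-2\eta)\,t\kappa.$$

*Proof.* See Appendix B. □

### B. The Decoder

*1) Bin Identification:* A *hypothesis* is a set $\mathcal U'\subset\mathbb F_2^\ell$ of size at most $L$, together with a function $f'=\sum_{u\in\mathcal U'}a'_u\chi_u$. Its coefficients lie in $[-R,R]$ and are multiples of $\nu(\sqrt{1+\zeta}-1)/(2L)$. The number of hypotheses is bounded independently of $N$. We list them in order of increasing $\dim\operatorname{span}\mathcal U'$.

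> **Algorithm 2: Identification of bin $j$**
>
> 1. Find the first hypothesis that *fits*, meaning $\sum_p(U_p[j]-f'(\tau_p))^2\le(1+\zeta)P\nu^2$.
> 2. Call a point of bin $j$ *marked* if its label lies in $\operatorname{span}\mathcal U'$. If nothing fits, no point is marked.

*2) Voting and Re-estimation:* A vote across the stages recovers most coefficients. We subtract these and estimate again from the same samples. Let $\operatorname{clip}_T$ denote truncation to $[-T,T]$. The constant $T$ and the block size below are fixed in Appendix F.

> **Algorithm 3: Vote, subtract and re-estimate**
>
> 1. Group $g$ *accepts* $z$ if $z$ is marked in at least $(1-2\eta)C_g$ of its stages. Find all $k$ such that every group $g$ accepts $\pi_gk$.
> 2. Split the stages of group 1 into blocks of constant size. For each $k$ found, let $\hat a_k$ be the median of the block averages of $Z_c(\pi_1k)$. Set $\hat a_k=0$ if this median has magnitude below $1/2$, and also for all other $k$.
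> 3. Put $\hat a_g=\operatorname{clip}_R(\pi_g\hat a)$, and define
> $$\tilde a_g(z)=\hat a_g(z)+\frac1{C_g}\sum_{c\in g}\operatorname{clip}_T\Big(Z_c(z)-\sum_{z'}\hat a_g(z')\Gamma_c(z+z')\Big).$$

### C. Choice of the Projections

*Design A (the sharp constant at every SNR).* There are $J\ge3$ groups, where $J$ depends only on $\alpha$ and $R$. Their projections are independent and uniform, with $d=\lceil(1+\alpha)n/2\rceil$ rows. Each group has rate $\mu/J$, where

$$M_0=\frac{2K\ln N}{\ln(1+s)},\qquad\mu=(1+\epsilon/2)\lim_{N\to\infty}\frac{M^*}{M_0}>1-\alpha.$$

Step 1 of Algorithm 3 searches the preimages of the points that group 1 accepts. Put

$$\theta=\frac{\sqrt{\ln N}}{\sqrt{\ln N}+\sqrt{\ln K}},\qquad\tilde a_k=\frac1J\sum_g\tilde a_g(\pi_gk).$$

The output consists of all $k$ with $|\tilde a_k|>\theta$, with values $\rho\tilde a_k$. They are found among the preimages of the points with $|\tilde a_g(z)|>\theta$.

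*Design B (the fast variant).* Choose $r\ge2$ so that $\beta=(1-\alpha)/(r+1)<\alpha\delta/2$, and put $J=\lfloor\alpha/\beta\rfloor+1$. A *star* consists of a *base* map with $\lceil(\alpha+\beta)n\rceil$ rows and $r$ *block* maps with $\lceil\beta n\rceil$ rows each, all independent and uniform. It defines $r$ groups, the $i$-th of which projects by the base together with block $i$.

We use one main star, whose groups have rate $\beta$. We also use $J$ independent auxiliary stars and one group with the identity projection. These $Jr+1$ further groups have rate

$$\mu'=\max\left\{\frac{(1+\epsilon/2)\beta}{Jr+1},\ \frac{17\ln(1+s)}s\right\}.$$

Given a set of points in each group of a star, we *join* the sets as follows. We list the $r$-tuples of points with a common base value, and for each tuple we solve the linear system for $k$.

Step 1 of Algorithm 3 joins the accepted sets of the main star and tests the results in the other groups. At the end, we join the sets $\{z:|\tilde a_g(z)|>1/2\}$ in each auxiliary star. We output those resulting $k$ for which $|\tilde a_{\rm id}(k)|>1/2$, with values $\rho\tilde a_{\rm id}(k)$.

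## V. Numerical Evaluation of the Threshold

For $\alpha=1/2$, the two terms of $M^*$ take the following values in units of $K\ln N$.

| SNR | $M_1$ | $M_2$ |
|---|---|---|
| 0 dB | 1.44 | **5.83** |
| 10 dB | 0.42 | **0.58** |
| 20 dB | **0.22** | 0.06 |

The terms cross near 12 dB. Above that point, the limit is the information that one sample can carry. Below it, the limit is the noise on the least favorable coefficient. These figures evaluate the formula and are not simulations.

## VI. Conclusions

The non-adaptive sample complexity of the noisy sparse WHT is $(1+o(1))M^*$, and sublinear time suffices to attain it without a random support. The result is asymptotic, and the constants in the running time are very large. SPRIGHT remains faster if one accepts a constant factor more samples. We have not settled whether $M^*$ can be reached in nearly linear time at low SNR, whether adaptivity lowers it, or what the sharp threshold is without A3.

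## Appendix A: Proof of Theorem 1

We first set up some notation and state the auxiliary results.

**Lemma 2.** *Let $h_1,\dots,h_C:\mathbb F_2^d\to\mathbb F_2^{b'}$ be independent uniform linear maps, with $d\le n$ and $C=N^{o(1)}$. Fix $\gamma>0$ and an integer $q>1/\gamma$. For each set $I$ of at most $q$ indices, let $V_I:\mathbb F_2^d\to[0,1]$ be independent of $(h_c)_{c\in I}$ and have sum at most $2^{b'}N^{-\gamma}$. Put $V=\min_IV_I$. Then w.h.p., for all $z$,*

$$\sum_c\ \sum_{z'\ne z:\ h_cz'=h_cz}V(z')<2^q.$$

*Proof.* See Appendix C. □

*Points that imitate the support.* If $\mathcal K$ has additive structure, some wrong points are marked often. To account for them, let $\Lambda=\lceil2^\ell\lambda\rceil$ and

$$Y(k)=\sum_{j\le\Lambda,\ j\text{ odd}}B^{1-j}\,\#\{\text{affinely independent $j$-subsets of $\mathcal K$ with sum $k$}\}.$$

Then $\mathbf 1_{\mathcal K}\le Y=O(1)$ and $\sum_kY(k)=O(K)$. Hence the sets

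$$\mathcal K^+=\{k:Y(k)>2^{-\ell}\}\supseteq\mathcal K,\qquad\mathcal O_g=\{z:(\pi_gY)(z)>2^{1-\ell}\}\supseteq\pi_g\mathcal K$$

have size $O(K)$. Call $k\in\mathcal K^+$ *twinned* if $\pi_gk=\pi_gk'$ for some $g$ and some $k'\in\mathcal K\setminus\{k\}$.

*Good projections.* In both designs, the following hold w.h.p.

- **(P1)** Each $\pi_g$ is onto, and each point has $O(1)$ preimages in $\mathcal K$.
- **(P2)** At most $K^{1-\gamma}$ elements are twinned.
- **(P3)** Each $\pi_ga$ satisfies the bound $o(K^3)$ on the quadruple sum in (1).
- **(P4)** $\Phi:=\sum_{k\notin\mathcal K^+}\prod_g\big(\mathbf 1[\pi_gk\in\mathcal O_g]+N^{-\mu_g}\big)\le K^{1-\gamma}$.

For the identity, (P1)–(P3) need no argument. Every other projection is uniform, with $(\alpha+\gamma)n\le d\le(1-\gamma)n$. It is onto except with probability $2^{d-n}$, and Lemma 2 with $V=\mathbf 1_{\mathcal K}$ bounds the number of preimages. The expected number of twinned elements is $O(K^22^{-d})$. The sum in (P3) equals $2^{-d}\sum_vx_{\pi^Tv}^4\ge0$, and its mean is at most $2^{-d}(RK)^4+N^{-1}\sum_mx_m^4=o(K^3)$. Markov's inequality gives (P2) and (P3).

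For (P4), let $k\notin\mathcal K^+$. The event $\pi_gk\in\mathcal O_g$ requires the other preimages of $\pi_gk$ to have $Y$-weight above $2^{-\ell}$.

- In Design A this has probability $O(K2^{-d})$, independently across groups. So $\mathbb E\Phi\le N^{1-\min\{J(1-\alpha)/2,\ \mu\}+o(1)}$.
- In Design B, Lemma 2 applied to a multiple of $Y$ shows that w.h.p. every base value carries $Y$-weight $O(1)$. Given such bases, the event has probability $O(N^{-\beta})$, independently across groups. It never occurs for the identity. Since $\sum_g\min\{\mu_g,\beta\}\ge1-\alpha+\epsilon\beta/2$, we get $\mathbb E\Phi=O(N^{\alpha-\epsilon\beta/2})$.

Markov's inequality now gives (P4). From here on we condition on good projections.

*Repeated positions.* Define *ideal* data by giving fresh noise to every read of a position after the first. With ideal data the stages are independent, and the $\xi_p[j]$ are i.i.d. $\mathcal N(0,\nu^2)$.

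Two different reads hit the same position with probability at most $\max_g2^{-d_g}$. Within a stage this follows from the uniformity of $(H,G)$, and across stages from that of $o$. There are $O(Kn)$ reads, so w.h.p. the number $Q$ of ordered coinciding pairs is at most $K^{1-\gamma}$. Given the positions, the difference between the real and the ideal $U_p[j]$ is a centered Gaussian of variance at most $KQ/(sB^2)=O(K^{-\gamma})$. Hence w.h.p. all these differences are at most $1/n$.

Call a bin *fragile* if its ideal observation vector is within $\sqrt P/n$ of the boundary of one of the fitting balls in Algorithm 2. There are $O(1)$ balls and the vector has bounded density, so a given bin is fragile with probability $O(1/n)$. In all other bins, real and ideal data produce the same marks. Propositions 2 and 3 refer to ideal data.

**Proposition 2.** *(Bin identification) Suppose the function (2) satisfies the hypotheses of Lemma 1. Then Algorithm 2 finds a hypothesis with $\operatorname{span}\mathcal U'\supseteq\mathcal U$, except with a probability that tends to zero uniformly as $\ell\to\infty$.*

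*Proof.* See Appendix D. □

**Proposition 3.** *(Votes) Let $\lambda_0$, then $\ell$, then $N$ be large enough.*

*(a) If $k\in\mathcal K$ is not twinned, then in each stage $\pi_gk$ is marked and its bin is not fragile, with probability at least $1-\eta$.*

*(b) If $z\notin\mathcal O_g$, the probability that $z$ is marked or lies in a fragile bin in at least $(1-3\eta)C_g$ stages is at most $N^{-\mu_g}$.*

*Proof.* See Appendix E. □

**Proposition 4.** *(Vanishing interference) Let $\Xi_g(z)$ be the average of the ideal $\Xi_c(z)$ over the stages of group $g$. W.h.p. the estimates computed from the real data satisfy, for all $g$ and $z$,*

$$|\tilde a_g(z)-(\pi_ga)(z)-\Xi_g(z)|\le\eta.$$

*Proof.* See Appendix F. □

Group $g$ makes $M_g=C_gBP$ reads. We have $\Xi_g(z)\sim\mathcal N(0,K/(sM_g))$, independently across groups.

### A. Sample Complexity

For large $\ell$ and $N$, the definitions give

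$$\mu_gM_0\le M_g\le(1+10\eta)\mu_gM_0.$$

For small $\eta$, the total $M$ in Design A therefore satisfies $(1+\epsilon/3)M^*\le M\le(1+\epsilon)M^*$.

In Design B we have $(r+1)\beta=1-\alpha$ and $M_1=(1-\alpha+o(1))M_0$. The total is thus at most $(1+\epsilon)M_1+38(Jr+1)K\ln N/s$. The second term is absent when $17\ln(1+s)/s\le\beta/(Jr+1)$, and this condition defines $s_0$.

### B. Computational Complexity

The short transforms and Algorithm 2 cost $K\operatorname{poly}(n)$ operations. By (P4) and Proposition 3(b), w.h.p. $\hat a$ has $O(K)$ non-zero entries, so subtracting it from the bin observations has the same cost. After that, each vote and each value $\tilde a_g(z)$ costs $\operatorname{poly}(n)$. It remains to count the points examined. By Markov's inequality, each expected count below holds w.h.p. up to a factor $n$. The decoder stops if it exceeds its budget.

*Design A.* Scanning all projected points costs $N^{(1+\alpha)/2+o(1)}$. By Proposition 3(b), the expected number of candidates in the first search is $O(K2^{n-d}+N^{1-\mu/J})$.

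In the second search, a point $z\notin\pi_g\mathcal K$ with $|\tilde a_g(z)|>\theta\ge1/2$ must have $|\Xi_g(z)|>1/3$. Since $M\ge M_2$, the variance of $\Xi_g(z)$ is at most $J/(2\ln N)$. So this event has probability at most $2N^{-1/(9J)}$. Any $c_*<(1-\alpha)/(9J)$ therefore works.

*Design B.* Scanning the groups of all stars costs $N^{\alpha+2\beta+o(1)}$. The identity group is evaluated only at candidates.

Above each base value, a group of the main star has $O(1)$ points of $\mathcal O_g$. In expectation it has $O(1)$ further points for which the event of Proposition 3(b) occurs. The groups are independent, so the first join has $O(N^{\alpha+\beta})$ tuples in expectation. In the final joins, the sets lie inside $\pi_g\mathcal K$ by Part C, so there are $O(K)$ tuples.

A star has at least $n$ rows, so w.h.p. its kernel has at most $n$ elements. Each tuple thus gives at most $n$ candidates. The total cost is $N^{\alpha+2\beta+o(1)}=O(K^{1+\delta})$.

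### C. Probability of Success

*Design A.* By Proposition 4,

$$|\tilde a_k-a_k|\le|\Xi(k)|+\eta+\frac RJ\,n_k.\tag{4}$$

Here $\Xi(k)=\frac1J\sum_g\Xi_g(\pi_gk)\sim\mathcal N(0,K/(sM))$, and $n_k$ counts the pairs $(g,k')$ with $k'\in\mathcal K\setminus\{k\}$ and $\pi_gk'=\pi_gk$. By Lemma 2, w.h.p. $n_k<2^q$ for all $k$, where $q=\lfloor3/(1-\alpha)\rfloor+1$ does not depend on $J$.

Put $\omega=(1+\epsilon/3)^{-1/2}$. For any non-empty set $\mathcal S$ that does not depend on the noise, a union bound gives w.h.p.

$$\max_{k\in\mathcal S}|\Xi(k)|\le\sqrt{\frac{2K\ln(n|\mathcal S|)}{sM}}\le\frac{\omega\sqrt{\ln(n|\mathcal S|)}}{\sqrt{\ln N}+\sqrt{\ln K}}.\tag{5}$$

So the noise is at most $\omega\theta+o(1)$ everywhere, and at most $\omega(1-\theta)+o(1)$ on $\mathcal K$.

Put $\psi=\sqrt{(1+\alpha)/2}<1$. At most $JK2^{n-d}=N^{\psi^2+o(1)}$ frequencies have $n_k>0$. The expected number of these in $\mathcal K$ is at most $JK^22^{-d}\le K^{\psi^2+o(1)}$. On these two sets, (5) bounds the noise w.h.p. by $\psi\theta+o(1)$ and $\psi(1-\theta)+o(1)$ respectively.

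For large $N$ we have $\theta\ge1-\theta\ge\sqrt\alpha/2$. Choose $J$ and $\eta$ so that

$$2^qR/J\le(1-\psi)\sqrt\alpha/8,\qquad\eta\le\min\{1-\omega,1-\psi\}\sqrt\alpha/8.$$

Then (4) is below $\theta$ off $\mathcal K$, and below $1-\theta\le1/2$ on $\mathcal K$. Thresholding at $\theta$ returns exactly $\mathcal K$, with the stated accuracy.

*Design B.* Each group of rate $\mu'$ has $M_g\ge34K\ln N/s$. Hence w.h.p. $|\Xi_g(z)|\le1/4$ for all $z$, and so $|\tilde a_g-\pi_ga|<1/2$ everywhere.

The probability that some $k\in\mathcal K$ shares its base value with another element of $\mathcal K$ in all $J$ auxiliary stars is at most $N^{\alpha-J\beta+o(1)}=o(1)$. In a star where $k$ does not share its base value, $(\pi_ga)(\pi_gk)=a_k$ in every group, so the join finds $k$. The identity group then retains exactly $\mathcal K$, with errors below $1/2$. □

## Appendix B: Proof of Lemma 1

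Put $f_W=\sum_{u\in\mathcal U\setminus W}a_u\chi_u=f-\mathbb E[f\mid\tau|_W]$ and $y'=f_W(\tau)+\xi$. Then $I_W=I(\tau;y'\mid\tau|_W)$. Also $I_W=h(f(\tau)+\xi\mid\tau|_W)-h(\xi)$, so enlarging $W$ cannot increase $I_W$.

### A. Little Energy outside $W$

Suppose $\|f_W\|_2^2\le\eta\nu^2$. Choose $u_1,\dots,u_t\in\mathcal U$ independent modulo $W$. The signs $\varepsilon_i=\chi_{u_i}(\tau)$ are independent of each other and of $\tau|_W$, so $I_W\ge\sum_iI(\varepsilon_i;y')$. By Pinsker's inequality and Cauchy–Schwarz,

$$I(\varepsilon_i;y')\ge\tfrac12\mathbb E\big[\mathbb E[\varepsilon_i|y']^2\big]\ge\frac{(\mathbb E\varepsilon_iy')^2}{2\,\mathbb Ey'^2}\ge\frac1{2(1+\eta)\nu^2}\ge(1-\eta)\kappa.$$

This proves the lemma in this case.

### B. Much Energy and Small Codimension

Suppose $\|f_W\|_2^2>\eta\nu^2$. Let $F=f_W(\tau)/\nu$, and let $F'$ be a conditionally independent copy of $F$ given $\tau|_W$. Then $\mathbb E(F-F')^2>2\eta$. Conditional expectation contracts the $L^4$ norm, so $\|F-F'\|_4\le4A\sqrt s$. By the Paley–Zygmund inequality, $|F-F'|\ge\sqrt\eta$ with probability bounded below in terms of $\eta,A,s$.

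Thus the mean total variation distance between $\mathcal N(F,1)$ and $\mathcal N(F',1)$ is bounded below. By the triangle inequality, so is the mean distance between $\mathcal N(F,1)$ and the law of $y'/\nu$ given $\tau|_W$. Pinsker's inequality gives $I_W\ge c_0$ for some $c_0=c_0(\eta,A,s)>0$. This suffices when $t\kappa\le c_0$.

### C. Large Codimension

It remains to treat $t\kappa>c_0$. We show that for any fixed $\epsilon_0>0$ and all large $\lambda$,

$$I_W\ge\frac{t-\epsilon_0L}{2L}\ln(1+s)-\epsilon_0.\tag{6}$$

The right side is at least $(1-\eta)t\kappa-\epsilon_0(1+\ln(1+s))$. Taking $\epsilon_0(1+\ln(1+s))\le\eta c_0$ then completes the proof.

A *sunflower* is a family of sets whose pairwise intersections all equal one set, its *kernel*. The sunflower lemma [16] states that a family of sets of size at most $j$ with no sunflower of $Q$ members has size bounded in terms of $j$ and $Q$.

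*Step 1: removing most short relations.* We use constants $2\le Q_1\le Q_2\le\cdots$ and $j_0$, chosen below. A *representation* of $v\notin W$ is a subset of $\mathcal U$ with sum $v$ modulo $W$. Call $v$ *$j$-popular* if it has $Q_j$ pairwise disjoint representations of size at most $j$.

As long as some vector is $j$-popular with $j\le j_0$, do the following. Take such a vector $v$ with $j$ smallest. Record at level $j$ a family of $Q_j$ disjoint, inclusion-minimal representations of $v$, each of size at most $j$. Then add $v$ to $W$.

No set is recorded twice, because its sum lies in $W$ afterwards. At level 1, each element of $\mathcal U$ is therefore recorded at most once.

For $j\ge2$, suppose that $Q_{j-1}+1$ sets recorded at level $j$ form a sunflower with kernel $E\ne\emptyset$. They intersect, so they were recorded at different times. Consider the moment just before the last one is recorded. That set is a minimal representation, so the sum of $E$ is not in $W$. The sums of the earlier sets are in $W$. Deleting $E$ from those sets leaves $Q_{j-1}$ disjoint representations of the sum of $E$, each of size at most $j-1$. This contradicts the minimality of $j$.

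By the sunflower lemma, the number of level-$j$ sets containing a given element is bounded in terms of $j$ and $Q_{j-1}$. Each step at level $j$ records $Q_j$ sets. We can therefore choose $Q_j$, independently of $j_0$ and $L$, so that level $j$ has at most $2^{-j}\epsilon_0L$ steps. The final subspace $W'$ then has codimension at least $t-\epsilon_0L$.

A *circuit* is a minimal non-empty subset of $\mathcal U\setminus W'$ with sum in $W'$. If $Q_{j_0}$ circuits of size at most $j_0$ formed a sunflower with non-empty kernel, the sum of the kernel would be $j_0$-popular. So each element lies in $O(1)$ such circuits, and there are $O(L)$ of them in all.

*Step 2: a conditional central limit theorem.* Partition $\mathcal U\setminus W'$ into classes modulo $W'$. There are at least $t-\epsilon_0L$ classes. Class $i$ has a representative $u_i$ and size $n_i<Q_1$. Write

$$f_{W'}=\sum_ib_i\chi_{u_i},\qquad b_i=\sum_{u\in\text{class }i}a_u\chi_{u+u_i},\qquad v=\nu^{-2}\sum_ib_i^2.$$

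The $b_i$ are functions of $\tau|_{W'}$. They satisfy $|b_i|\le Q_1R$ and $v\le2Q_1R^2s$.

Condition on $\tau|_{W'}$ and expand the $j$-th moment of $f_{W'}$, for $j\le j_0$. A tuple of representatives contributes only if its sum lies in $W'$. Such a tuple splits into repeated pairs and circuits of size at least three. If a circuit occurs, there are at most $(j-1)/2$ parts, so there are $O(L^{(j-1)/2})$ such tuples. The remaining tuples give the $j$-th moment of $\sum_ib_i\varepsilon_i$ with independent signs $\varepsilon_i$. Since $\nu^2$ has order $L$, the first $j_0$ conditional moments of $f_{W'}/\nu$ are within $O(L^{-1/2})$ of those of $\mathcal N(0,v)$.

Convergence of all moments to those of a Gaussian implies weak convergence, and mutual information is weakly lower semicontinuous. Also, $v$ ranges over a compact interval that does not depend on $j_0$. So if $j_0$ and then $\lambda$ are large enough,

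$$I_W\ge I_{W'}\ge\tfrac12\mathbb E\ln(1+v)-\epsilon_0.$$

*Step 3: cancellation within classes.* We have $\sum_in_i\le L$ and $L\ge\lambda$. Concavity of the logarithm gives

$$\ln(1+v)\ge\sum_i\frac{n_i}L\ln\Big(1+\frac{sb_i^2}{n_i}\Big).$$

Let $e_i=\mathbb Eb_i^2=\sum_{u\in\text{class }i}a_u^2\ge1$. Then $0\le b_i^2\le n_ie_i$, and concavity on this interval gives

$$\mathbb E\ln\Big(1+\frac{sb_i^2}{n_i}\Big)\ge\frac{\mathbb Eb_i^2}{n_ie_i}\ln(1+se_i)\ge\frac{\ln(1+s)}{n_i}.$$

Each class thus contributes at least $\ln(1+s)/L$ to $\mathbb E\ln(1+v)$. This proves (6). □

## Appendix C: Proof of Lemma 2

Fix $z$. Call a sequence $(c_1,z_1),\dots,(c_q,z_q)$ *free* if, for each $c$, the vectors $z_i+z$ with $c_i=c$ are linearly independent. Writing $I=\{c_1,\dots,c_q\}$, put

$$S_z=\sum_{\text{free sequences}}\ \prod_iV_I(z_i)\,\mathbf 1[h_{c_i}(z_i+z)=0].$$

Given $V_I$, the $q$ collisions of a free sequence have probability $2^{-b'q}$. Hence $\mathbb ES_z\le(CN^{-\gamma})^q=o(1/N)$.

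Suppose the sum in the lemma is at least $2^q$. Build a free sequence of colliding pairs, one pair at a time. After $i$ choices, at most $2^i-1$ pairs are excluded, so pairs of total $V$-weight at least one remain. Thus $S_z\ge1$. Markov's inequality and a union bound over $z$ finish the proof. □

## Appendix D: Proof of Proposition 2

We may take the shifts to be i.i.d., at a cost of $P^22^{-\ell}\to0$ in total variation.

Rounding the coefficients of $f$ to the grid changes its values by at most $\nu(\sqrt{1+\zeta}-1)/2$. By the law of large numbers, the rounded hypothesis fits with probability tending to one. When it fits, the selected hypothesis has $\dim\operatorname{span}\mathcal U'\le\dim\operatorname{span}\mathcal U$.

For each subspace $W\subseteq\operatorname{span}\mathcal U$, let $p_W$ be the conditional density of $f(\tau)+\xi$ given $\tau|_W$. Its conditional entropy is $h_W=I_W+\frac12\ln(2\pi e\nu^2)$. The variance of $\ln p_W$ and the number of subspaces $W$ are bounded independently of $\ell$. By Chebyshev's inequality, with probability tending to one,

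$$\prod_pp_W\big(U_p\mid\tau_p|_W\big)\le e^{-P(h_W-\zeta)}\quad\text{for all }W.\tag{7}$$

Fix a hypothesis whose span has dimension at most $\dim\operatorname{span}\mathcal U$ and does not contain $\mathcal U$. Put $W=\operatorname{span}\mathcal U\cap\operatorname{span}\mathcal U'$. It has codimension $t\ge1$ in $\operatorname{span}\mathcal U$, and codimension at most $t$ in $\operatorname{span}\mathcal U'$.

The restrictions of a uniform $\tau$ to the two spans are conditionally independent given $\tau|_W$. Condition on the restrictions of all shifts to $\operatorname{span}\mathcal U'$. The fitting ball is then fixed, and the observation vector has the density on the left of (7). The ball has volume at most $(2\pi e(1+\zeta)\nu^2)^{P/2}$. By Lemma 1, the probability that (7) holds and the hypothesis fits is at most

$$e^{-P(I_W-2\zeta)}\le e^{-P(1-3\eta)t\kappa}\le2^{-\ell t(1-3\eta)/(1-4\eta)}.$$

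For a given $W$, there are at most $2^{\ell t}$ choices of $\operatorname{span}\mathcal U'$. The number of hypotheses with a given span is bounded independently of $\ell$. The union bound is therefore $O(2^{-\eta\ell})$. □

## Appendix E: Proof of Proposition 3

### A. True Points

Let $z=\pi k$. The other points of $\pi\mathcal K$ fall in the bin of $z$ pairwise independently, each with probability $1/B$. Their number has mean and variance at most $\lambda$. For large $\lambda_0$, the bin therefore holds more than $L$ points of $\pi\mathcal K$ with probability at most $\eta/10$. By (P2), it holds the image of a twinned element with probability $o(1)$. If it holds at most $L$ points, two of their labels coincide with probability at most $L^22^{-\ell}$.

Let $f^\circ$ be the function (2) for this bin, with the term of $z$ removed. Averaging over $o$ gives

$$\mathbb E\|f^\circ\|_4^4=\sum_{\substack{z_1+z_2+z_3+z_4=0\\ z_i\ne z}}\ \prod_i(\pi a)(z_i)\cdot\mathbb P(Hz_i=Hz\text{ for all }i).$$

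By (P1) and (P2), the quadruples made of two equal pairs contribute at most $(1+o(1))R^4(3\lambda^2+\lambda)$.

Every other quadruple is an affine plane that avoids $z$, so its probability is exactly $B^{-3}$. The signed sum over these quadruples differs by $O(K^2)$ from the sum in (P3). They therefore contribute $o(1)$.

Hence $\mathbb E\|f^\circ\|_4^4\le5R^4\lambda^2$. Except with probability $\eta/10$, the bin function has $L^4$ norm at most $A\sqrt\lambda$, where $A=R(1+(50/\eta)^{1/4})$. This $A$ does not depend on $\lambda$, as Lemma 1 requires.

The shifts and the noise are independent of $H,G,o,o'$, so Proposition 2 applies. Adding its error and the probability of fragility gives a total below $\eta$.

### B. False Points

Let $z\notin\mathcal O_g$, so that $z\notin\pi\mathcal K$. By Markov's inequality, its bin holds more than $\Lambda$ points of $\pi\mathcal K$ with probability at most $2^{-\ell}$.

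Suppose the bin holds at most $\Lambda$ such points and $z$ lies in their affine span. Then $z$ is the sum of $j\le\Lambda$ affinely independent ones, with $j$ odd. A given set of this kind lies in the bin of $z$ with probability $B^{1-j}$. It lifts to an affinely independent subset of $\mathcal K$ whose sum projects to $z$. So this event has probability at most $(\pi Y)(z)\le2^{1-\ell}$.

If $z$ is outside the affine span, its label is uniform and independent of the labels of these points. It is then independent of the outcome of Algorithm 2, which marks at most $2^L$ labels.

In total, $z$ is marked or lies in a fragile bin with probability at most $2^{L+1-\ell}$. The stages are independent. For $\eta\ell\ge L+2$, the probability in (b) is thus at most

$$2^{C_g}\,2^{(L+1-\ell)(1-3\eta)C_g}\le2^{-(1-4\eta)\ell C_g}\le N^{-\mu_g}.\qquad\square$$

## Appendix F: Proof of Proposition 4

### A. Choice of the Constants

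By (P1), the errors $e_g=\pi_ga-\hat a_g$ are bounded by a constant $E_0$. Recall that $C_g=\Theta(n)$.

For any $\vartheta>0$, a large enough $T$ gives $\mathbb E\exp\big(\vartheta(|\Xi_c(z)|+E_0-T)_+\big)\le2$. The event

$$\frac1{C_g}\sum_{c\in g}\big(|\Xi_c(z)|+E_0-T\big)_+\le\frac\eta4\tag{8}$$

then fails with probability at most $(2e^{-\vartheta\eta/4})^{C_g}$. Choose $\vartheta$, and then $T$, so that this is at most $N^{-2}$.

Call a stage *crowded* for $z$ if the bin of $z$ holds more than $\Lambda'$ other points of $\pi_g\mathcal K$. This has probability at most $\lambda/\Lambda'$. The probability that more than $\eta C_g/(8T)$ stages are crowded for $z$ is at most $2^{C_g}(\lambda/\Lambda')^{\eta C_g/(8T)}$. Choose the constant $\Lambda'$ so that this is at most $N^{-2}$.

W.h.p., (8) and the bound on crowded stages hold for all $g$ and $z$. Put $\Delta=\eta/(4\Lambda')$.

In (3), the random signs $\chi_v(o)$ make the terms with $z'\ne z$ centered and uncorrelated. So the ideal $Z_c(z)$ has mean $(\pi a)(z)$ and variance at most $B^{-1}\sum_{z'}(\pi a)(z')^2+\nu^2/P=O(1)$. Choose the block size in Algorithm 3 so that an ideal block average is within $\Delta/2$ of its mean with probability at least $0.9$.

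### B. Errors of the First Estimate

Let $D$ consist of the twinned elements, the $k\in\mathcal K$ with $|\hat a_k-a_k|>\Delta$, and the $k\notin\mathcal K$ with $\hat a_k\ne0$. Outside $\pi_gD$, we have $|e_g|\le\Delta$ on $\pi_g\mathcal K$ and $e_g=0$ elsewhere.

The set $D$ depends on all the stages. We cover it by sets that each ignore a few of them. For a set $I$ of at most $q$ stages, define $D_I$ from the ideal data as the union of the following sets:

1. the twinned elements;
2. the $k\in\mathcal K$ for which, in some group, the event of Proposition 3(a) fails in more than $\frac32\eta C_g$ stages outside $I$;
3. the $k\in\mathcal K^+$ for which more than a quarter of all blocks avoid $I$ and miss their mean by more than $\Delta/2$;
4. the $k\notin\mathcal K^+$ for which, in every group, $\pi_gk$ is marked or lies in a fragile bin in at least $(1-3\eta)C_g$ stages outside $I$.

The set $D_I$ is independent of the stages in $I$. The thresholds in items 2–4 differ from those of Algorithm 3 by $\Theta(n)$ stages or blocks, whereas $|I|\le q$. So for large $N$, whenever the real and ideal observations differ by at most $1/n$, we have $D\subseteq D_I$ for every $I$.

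Each of the four sets has expected size at most $K^{1-\gamma}$, with $\gamma$ independent of $q$. For item 1 this is (P2). For the untwinned elements of item 2, and for item 3, it follows from Hoeffding's inequality over $\Theta(n)$ independent trials. For item 4 it follows from Proposition 3(b) and (P4).

There are $N^{o(1)}$ sets $I$. After decreasing $\gamma$, again independently of $q$, we get w.h.p. $|D_I|\le BN^{-\gamma}$ for all $I$.

Now fix $q>1/\gamma$ and apply Lemma 2 to the matrices $H$ of group $g$. Take $V_I$ to be the indicator of $\pi_gD_I$, or zero if $|D_I|>BN^{-\gamma}$. It follows that w.h.p., for every $z$, fewer than $2^q$ stages put another point of $\pi_gD$ in the bin of $z$.

### C. The Second Estimate

By (3), the argument of $\operatorname{clip}_T$ in Algorithm 3 is within $1/n$ of

$$e_g(z)+\iota_c+\Xi_c(z),\qquad\iota_c=\sum_{z'\ne z}e_g(z')\Gamma_c(z+z'),$$

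where $\Xi_c(z)$ is the ideal noise. After clipping, it differs from $e_g(z)+\Xi_c(z)$ by at most

$$\min\{|\iota_c|,2T\}+\big(|\Xi_c(z)|+E_0-T\big)_++1/n.$$

We average over the stages. By (8), the second term contributes at most $\eta/4$. For the first term there are three kinds of stages.

- Those in which the bin of $z$ holds another point of $\pi_gD$ contribute at most $2^{q+1}T/C_g=o(1)$.
- The crowded stages contribute at most $\eta/4$.
- In all others, $|\iota_c|\le\Lambda'\Delta=\eta/4$.

The total is below $\eta$ for large $N$. Since $\hat a_g(z)+e_g(z)=(\pi_ga)(z)$, the proposition follows. □

## Appendix G: Proof of Theorem 2

We fix the algorithm's internal randomness. The bounds below are uniform over all sets of positions. Extra samples can only help, so for (a) we may assume that there are exactly $M=\lfloor(1-\epsilon)M_i\rfloor$ distinct positions, where $M_i=M^*$.

Let $\Gamma(v)$ be the average of $\chi_v$ over these positions. Parseval's identity gives $\sum_v\Gamma(v)^2=N/M$, and $\Gamma(0)=1$. So two distinct random frequencies $k,k'$ satisfy

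$$\mathbb E\,\Gamma(k+k')^2\le1/M.\tag{9}$$

We use the following standard fact twice. Suppose a message is uniform on $\mathcal M$ values, and the log-likelihood ratio of the data against a fixed reference law is w.h.p. at most $\vartheta$. Then, by a change of measure, any decoder succeeds with probability at most $o(1)+e^\vartheta/\mathcal M$.

### A. The Bound $M_1$

All norms here are over the sampled positions. We have

$$\|\bar x\|^2=MK+M\sum_{k\ne k'}a_ka_{k'}\Gamma(k+k').$$

By (9), the last term has mean zero and variance at most $2MK^2$. Hence w.h.p. $\|\bar y\|^2=(1+o(1))MK(1+1/s)$ and $\|\bar w\|^2=(1+o(1))MK/s$.

Take i.i.d. $\mathcal N(0,K(1+1/s))$ as the reference law. The log-likelihood ratio given the signal is w.h.p.

$$\tfrac M2\ln(1+s)+o(M)\le(1-\epsilon/2)K\ln(N/K).$$

There are $\binom NK\ge(N/K)^K$ supports, so the success probability is $o(1)$.

### B. The Bound $M_2$

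Rescale the data as $\bar y=\sqrt E\sum_{k\in\mathcal K}a_k\phi_k+\bar w$. Here $E=sM/K$, the $\phi_k=\chi_k/\sqrt M$ are unit vectors, and $\bar w$ is standard Gaussian. With $\theta$ as in Section IV-C, put $u=(1-\theta)\sqrt E$ and $u'=\theta\sqrt E$. Then

$$u^2\le2(1-\epsilon)\ln K,\qquad u'^2\le2(1-\epsilon)\ln N.$$

Consider a second experiment, in which a uniformly chosen $k^*\in\mathcal K$ has its amplitude reduced from $\sqrt E$ to $u'$. Its likelihood ratio against the first experiment is

$$\mathcal L=\frac1K\sum_{k\in\mathcal K}e^{uG_k-u^2/2},\qquad G_k=-a_k\langle\bar w,\phi_k\rangle.$$

Let $\mathcal L'$ keep only the terms with $G_k\le u+\sqrt u$. Then $\mathbb E\mathcal L'=\mathbb P(\mathcal N(0,1)\le\sqrt u)\to1$, and each kept term is at most $K^{1-\epsilon/2}$.

The product of two kept terms has conditional mean at most $e^{u^2/n^2}$ if $|\Gamma(k+k')|\le n^{-2}$, and at most $K^{1-\epsilon/2}$ in any case. By (9) and $M\ge K$,

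$$\mathbb E\mathcal L'^2\le e^{u^2/n^2}+K^{1-\epsilon/2}\Big(\frac1K+\frac{n^4}M\Big)\to1.$$

So $\mathcal L'\to1$ in probability. Since $\mathcal L\ge\mathcal L'$, the total variation distance $\mathbb E(1-\mathcal L)_+$ between the two experiments tends to zero.

In the second experiment, reveal $\mathcal K\setminus\{k^*\}$, its signs, and the sign of the remaining coefficient. Then $k^*$ is uniform on $N-K+1$ values, and the data reduce to $\pm u'\phi_{k^*}+\bar w$. The log-likelihood ratio against pure noise has law $\mathcal N(u'^2/2,u'^2)$, so it is w.h.p. at most $(1-\epsilon/2)\ln N$. The success probability is therefore $o(1)$ in the second experiment, and hence in the first. This proves (a).

### C. Signals of Maximal Kurtosis

Let $K=2^j$. Take $\mathcal K$ to be a uniformly random $j$-dimensional subspace, and put $a_k=\chi_k(m_0)$ with $m_0$ uniform. Then $x_m=K\cdot\mathbf 1[m+m_0\in\mathcal K^\perp]$.

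Each noiseless sample is non-zero with probability $1/K$, so its entropy is at most $\ln(eK)/K$. There are at least $2^{j(n-j)}$ subspaces. Fano's inequality gives

$$\frac{M\ln(eK)}K\ge(1-o(1))\,j(n-j)\ln2.$$

Hence $M\ge(1-o(1))K\log_2(N/K)$, which proves (b). □
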